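# Cycles and Counters: How Predictable Is the Optimal Response to Failure?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian student repeatedly chooses among finitely many actions whose chances of success depend on one of finitely many unknown states. We ask what can be predicted about her optimal behavior along a run of failures. Call this behavior *strict* if her choices beat the alternatives by a margin bounded away from zero. If log failure probabilities are affine in two unknown parameters, strict behavior is eventually periodic, and perseverance and procrastination can be computed from rational data. This covers all models with three states or two actions. With three parameters, the conclusion fails. Four states, finitely many ordered effort levels, and small, exactly tuned failure probabilities let strict behavior run any computer program. No algorithm can then decide whether continued failure will ever make the student work hard. With more states and unordered, costless actions, the same holds when every action either works or does not, for any given rational probability of bad luck. In that setting, even the probability that an action is ever used cannot be approximated.

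JEL: D83, D81, C61

Keywords: correlated bandit, perseverance, procrastination, belief dynamics, undecidability.

## 1 Introduction

A student who fails has to decide what the failure means. She may have worked too little, used the wrong method, lacked the talent, or been unlucky. Her answer determines what she tries next, and therefore what the next failure can teach her.

Deimen and Wirtz (2020) solve this problem for two effort levels and three states of the world. They find that failure can make a student change her effort back and forth. They also obtain formulas for her *procrastination*, the number of failures before she first works hard, and her *perseverance*, the number of failed hard attempts she is prepared to make. Their policy conclusions rest on these formulas. As they point out, no general solution is known for bandits with correlated arms. How far do such predictions extend when the student has more options and more possible explanations?

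We identify a sharp boundary. We allow any finite set of actions and states, and study the student's *response to failure*: the sequence of actions she optimally takes as long as she fails. A response is *strict* if she never comes arbitrarily close to indifference. The *dimension* of a model is the number of unknown parameters needed to write its log failure probabilities in affine form.

In dimension at most two, every strict response is eventually periodic, and an algorithm computes it in full (Proposition 1). This holds for every discount factor. It covers any number of actions with three states, and any number of states with two actions.

In dimension three, a strict response can carry out any computation (Proposition 2). Four states suffice, one more than Deimen and Wirtz use. The actions can be ordinary effort levels: higher effort costs more and succeeds more often in every state. Each single decision is computable, but it is undecidable whether the student ever works hard, and whether she eventually stops doing so. As one prior probability runs through a sequence of values, perseverance can follow any pattern that can be computed from below. Small changes in the prior, the costs, or the discount factor leave each of these responses intact.

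The four-state construction uses small failure probabilities, so the student considers a long run of failures very unlikely. Proposition 3 removes this feature, at the price of more states and of unordered, costless actions. It keeps the technology of Deimen and Wirtz: each action either works or does not, and a working action fails with a common probability $\varepsilon$. The computation can then take place with probability $0.99$ under the student's own prior.

The known solutions of correlated bandits use special structure. Keener (1985) treats two states and two experiments. Camargo (2007) and Klein and Rady (2011) obtain cutoff rules under particular forms of dependence, and Wu (2026) studies approaches linked by the unknown difficulty of a problem. An early relative of Proposition 1 is Matula (1964), who determines when optimal search among disjoint locations is eventually periodic. His problem has an explicit optimal rule, whereas our argument does not need one.

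An endless run of failures typically fits none of the student's hypotheses, which links our question to misspecified learning. Nyarko (1991) shows that such learning can cycle, and Esponda, Pouzo and Yamamoto (2021) describe long-run action frequencies by a differential inclusion. Our results limit what any general method can say about the actions themselves.

The closest mathematical precedent is Asarin, Maler and Pnueli (1995). They show that reachability for systems with piecewise constant derivatives is decidable in the plane and undecidable in three dimensions. There, the regions and the motion in each region can be chosen freely. Here, the same failure probabilities determine both the choice of action and the motion of beliefs. This restriction is the obstacle in three dimensions, and it is what rules out spirals in two.

We borrow counter programs from Minsky (1967), and from Hack (1976) the idea that priorities among moves can test a counter for zero. Andrade, Frongillo and Piliouras (2023) show that replicator learning in games can simulate Turing machines. Madani, Hanks and Condon (2003) and Daviaud et al. (2021) prove that comparing values with thresholds is undecidable in models whose hidden state changes over time. Our use of convexity to enforce equal counts follows a device from that literature on probabilistic automata. In our setting the hidden state is fixed, and the difficulty does not come from comparing nearly equal values.

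Section 2 sets out the model and Section 3 gives an example. Section 4 presents the results and their consequences for policy, and Section 5 concludes. The Appendix contains the proofs.

## 2 Model

In each period $t=1,2,\dots$, a student chooses an action $a$ from a finite set $A$ and pays a cost $c_a\ge 0$. A state $\theta$ is drawn once from a finite set $\Theta$ according to a full-support prior $p$. In state $\theta$, action $a$ fails with probability $\varepsilon_a(\theta)\in(0,1]$, independently across attempts. The student observes the outcome, receives $1$ for a success and $0$ for a failure, and discounts at $\delta\in(0,1)$. The model has *rational data* if all these numbers are rational.

Let $Q(q,a)$ be the highest expected discounted payoff at belief $q$ among strategies that begin with $a$. An action is optimal at $q$ if it maximizes $Q(q,\cdot)$. A **response to failure** is a sequence $a_1,a_2,\dots$ such that $a_t$ is optimal at $p_t$, where

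$$
p_1=p,\qquad p_{t+1}(\theta)\propto p_t(\theta)\,\varepsilon_{a_t}(\theta).
$$

The response is **strict** if there is a margin $\gamma>0$ such that

$$
Q(p_t,a_t)\ge Q(p_t,b)+\gamma\qquad\text{for all } t \text{ and all } b\ne a_t .
$$

A strict response is the only response.

Fix an action $H$, which we call working hard. *Procrastination* is the number of terms of the response before the first $H$. *Perseverance* is the number of terms equal to $H$. Either may be infinite. Effort is **ordered** if $A=\{1,\dots,N\}$, $H=N$, the cost $c_a$ is strictly increasing in $a$, and $\varepsilon_a(\theta)$ is strictly decreasing in $a$ for every $\theta$.

The **dimension** of the model is the smallest $d$ for which one can write

$$
\log\varepsilon_a(\theta)=k_a+\langle u_a,y_\theta\rangle,\qquad k_a\in\mathbb R,\quad u_a,y_\theta\in\mathbb R^d. \tag{1}
$$

It is at most $\min\{|A|,|\Theta|-1\}$. It can also be much smaller. For example, suppose effort $e$ fails with probability $\exp(-\theta_1-\theta_2e)$, where $\theta_1$ is ability and $\theta_2$ is control. The dimension is then at most two, whatever the number of states and effort levels.

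Write $\|\cdot\|$ for the $\ell^1$ norm, and put $M=(1+\max_a c_a)/(1-\delta)$.

**Lemma 1**

*(i) For all beliefs $q,q'$ and actions $a$, $|Q(q,a)-Q(q',a)|\le M\|q-q'\|$.*

*(ii) A strict response remains a strict response after any sufficiently small change in the prior, the costs, and the discount factor.*

*(iii) If the data are rational and the response is unique, then $a_t$ can be computed from the data and $t$.*

*(iv) Suppose $\delta<1/2$ and all ratios $\varepsilon_a(\theta)/\varepsilon_a(\theta')$ are integer powers of one number. Then, for each prior, the response is strict for almost every cost vector.*

**Discussion of the assumptions.** By part (i) and compactness, strictness fails only if the student is indifferent at some $p_t$ or at a limit of such beliefs. Part (iv) gives one class of models in which this is exceptional.

Strictness is nevertheless a real restriction. Take two states and two costless actions. Each action works in one state only, and their failure probabilities when they work are $1/2$ and $1/3$. When the student is nearly sure of a state, she uses its action, and failure pushes her belief back. The log odds therefore stay bounded. Since $\log 2/\log 3$ is irrational, the response cannot be eventually periodic. Proposition 1 shows that, in low dimension, aperiodic behavior always comes with near-indifference.

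We do not assume that one state is the worst for every action. If there is such a state, the odds of every other state against it fall weakly with each failure. Beliefs then converge, and a strict response is eventually constant. The low-ability state of Deimen and Wirtz has this property.

## 3 Illustrative example

It helps to have a situation in which the value of information is negligible. Write

$$
\ell(q,a)=c_a+\sum_\theta q(\theta)\varepsilon_a(\theta)
$$

for the expected loss in the current period.

**Lemma 2** *Suppose $c_a+\varepsilon_a(\theta)\le\kappa\le1$ for all $a$ and $\theta$. Then $Q(q,a)-Q(q,b)$ differs from $\ell(q,b)-\ell(q,a)$ by at most $\kappa^2/(1-\delta)$.*

Scaling all costs and failure probabilities by a small factor leaves the updating after a failure unchanged. Current losses shrink in proportion, while the value of information shrinks quadratically.

Now take two states, two effort levels, and a number $0<s<(1-\delta)/96$.

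| Effort | Cost | Failure probability in $\theta_0$ | Failure probability in $\theta_1$ |
|---|---|---|---|
| $L$ | $0$ | $s$ | $2s$ |
| $H$ | $s$ | $s/2$ | $s/8$ |

Effort matters more in $\theta_1$. If this state has probability $\pi$, the loss from $L$ minus the loss from $H$ is $s(11\pi/8-1/2)$. Suppose the odds of $\theta_1$ are $2^{-z}$ for an integer $z\ge0$. The difference is at most $-s/24$ when $z\ge1$, and equals $3s/16$ when $z=0$. By Lemma 2, the student chooses $L$ in the first case and $H$ in the second.

A failure with $L$ lowers $z$ by one, and a failure with $H$ raises it by two. The student thus procrastinates for $z$ periods and then repeats $H,L,L$ forever.

The example contains both of our themes. Behavior ends in a cycle. At the same time, the odds of an unlikely explanation act as a counter, which the student can raise, lower, and test for zero.

## 4 Long runs of failure

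### 4.1 Two dimensions: cycles

**Proposition 1** *In a model of dimension at most two, every strict response is eventually periodic. There is an algorithm that, given such a model with rational data and a strict response, returns the initial segment and the cycle. In particular, it computes perseverance and procrastination, including whether they are finite.*

By (1), the belief after a run of failures is determined by the sum of the vectors $u_a$ of the actions used. The response therefore traces a path in the plane. If this path keeps returning to a bounded set, it nearly repeats a belief, and strictness forces the actions to repeat. The same happens if it leaves along a single strip.

The remaining danger is an outward spiral. The student would become nearly convinced of one state, then of a second, and so on around a circle, taking longer each time. Optimality excludes this. To move her along the spiral, the action she takes when convinced of a state must count as evidence against the *previous* state. It must therefore succeed more often in the previous state. But then shifting every action back by one state would raise the sum of the success probabilities at the same total cost. The actions could not all have been optimal in their own states.

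### 4.2 Three dimensions: counters

A function $f:\mathbb N_0\to\mathbb N_0\cup\{\infty\}$ is *lower semicomputable* if $f(z)=\sup_t g(z,t)$ for some computable $g:\mathbb N_0^2\to\mathbb N_0$. Every computable function qualifies, and so do many others.

Fix a model with rational data and a computable sequence of rational priors $p^0,p^1,\dots$ with unique responses. By Lemma 1(iii), perseverance at $p^z$ is a lower semicomputable function of $z$. Our main result says that, with four states, there is no further restriction. We say that priors *differ in one state* if the relative probabilities of all other states are the same.

**Proposition 2** *Fix a rational $\delta\in(0,1)$ and a lower semicomputable $f$. There is a model with four states, ordered effort, and rational data, together with a computable sequence of rational priors $p^z$ that differ in one state, such that for every $z$:*

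1. *the response at $p^z$ is strict, with a margin independent of $z$;*
2. *perseverance at $p^z$ equals $f(z)$.*

The proof makes the student execute a program with two counters, one step per failure. The odds between the first two states record the current line of the program. The other two states are unlikely, and their weights record the counters, as in Section 3. Each effort level performs one move of the program through Bayes' rule.

The difficulty is to make her want the right move, because the likelihood ratios of an action are already fixed by the update it has to perform. Two quantities remain free: the cost of the action and the overall scale of its failure probabilities. We use them to induce a simple rule on the beliefs she reaches: *choose the lowest effort level whose chance of success clears its own threshold*. We then arrange the lines of the program in belief space so that this rule always selects the correct move.

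**Corollary 1** *For every rational $\delta\in(0,1)$, there is a single four-state model with ordered effort and rational data, and a computable sequence of rational priors $p^z$ with strict responses, for which:*

1. *it is undecidable, given $z$, whether procrastination is finite (the question is $\Sigma^0_1$-complete);*
2. *it is undecidable whether perseverance is infinite (the question is $\Pi^0_2$-complete);*
3. *no computable function of $z$ bounds the finite values of either quantity.*

Four states give dimension at most three, and three states give dimension at most two. For strict responses, the boundary is therefore exact both in the dimension and in the number of states.

### 4.3 Actions that work or do not work

We now return to the technology of Deimen and Wirtz. In each state, an action either works and fails with probability $\varepsilon$, or does not work and fails for sure. We call a state *hopeless* if no action works in it.

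**Proposition 3** *Fix rational $\delta,\varepsilon\in(0,1)$ and a lower semicomputable $f$. There is a finite model with zero costs and $\varepsilon_a(\theta)\in\{\varepsilon,1\}$, an action $H$, and a computable sequence of rational priors $p^z$ that differ in one state, such that the response at $p^z$ is strict and has perseverance $f(z)$.*

*If a hopeless state is added with any probability below one, the same sequence of actions remains the unique response.*

Here the actions are best thought of as methods of study. Without the hopeless state, Lemma 1(ii) also allows $H$ a small positive cost. With it, equal costs matter and the margin tends to zero, although every choice remains uniquely optimal.

In the hopeless state the student does fail forever. This gives the following consequence.

**Corollary 2** *For all rational $\delta,\varepsilon\in(0,1)$, there is a finite model with zero costs and $\varepsilon_a(\theta)\in\{\varepsilon,1\}$, and a computable sequence of rational priors, with the following property. Under each prior and any optimal strategy, the probability that the student ever uses $H$ is either at most $0.01$ or at least $0.99$. No algorithm determines which.*

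Her discounted payoff can be approximated to any precision by truncating the horizon. The probability that she ever takes a given action cannot.

### 4.4 Welfare and policies

Deimen and Wirtz assess interventions on the premise that only hard work can succeed. Under their technology, the student then succeeds at some point with probability $1-\varepsilon^n$, where $n$ is her perseverance. Apply the same premise to the model of Proposition 3, where the true state need not be one she considers possible. The probability becomes $1-\varepsilon^{f(z)}$. A teacher who knows the truth, the student's beliefs, and her preferences has no general procedure for deciding whether she will ever succeed.

Propositions 2 and 3 also bear on feedback. A message that changes the probability of one explanation moves the student from $p^z$ to some $p^{z'}$. Since $f$ is arbitrary, making that explanation less and less likely can raise and lower perseverance in any computable pattern. Comparative statics in beliefs therefore need more than Bayesian optimization and productive effort.

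## 5 Conclusion

When a student's uncertainty has two dimensions, a strict response to failure ends in a cycle that can be computed. With three dimensions, it can be as hard to predict as an arbitrary program. No computable formula for perseverance or procrastination covers all four-state models.

Our constructions need many actions and exact likelihood ratios. We do not claim robustness to changes in the failure probabilities, and we do not know the smallest number of actions that permits undecidability. We also leave open whether responses that are not strict can be predicted in two dimensions.

## A Appendix

**Proof of Lemma 1.**

(i) The payoff of a strategy is linear in the belief, with coefficients at most $M$ in absolute value. The function $Q(\cdot,a)$ is a supremum of such functions.

(ii) Suppose two beliefs have the same support, and on it their ratio lies in $[(1+\zeta)^{-1},1+\zeta]$. After any common sequence of failures, the ratio of the posteriors $q,q'$ lies in $[(1+\zeta)^{-2},(1+\zeta)^2]$. Hence

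$$
\|q-q'\|\le(1+\zeta)^2-1. \tag{2}
$$

A small change in the prior thus moves all $p_t$ by a uniformly small amount. A small change in the costs or in $\delta$ changes payoffs by an amount that is uniformly small over strategies and states. By (i), a positive margin survives.

(iii) Backward induction over $T$ periods computes $Q$ at a rational belief to within $M\delta^T$. Increase $T$ until one action is certified to be best, update the belief, and repeat.

(iv) Let $X$ be the set of beliefs whose odds between any two states in their support equal the prior odds times an integer power of the given number. This set is countable and compact, does not depend on the costs, and contains every $p_t$.

For each $q\in X$, the optimal value is convex in the cost vector. For almost every cost vector, all these countably many functions are differentiable. All optimal strategies at $q$ then have the same expected discounted number of uses of each action, since minus this vector is a subgradient. The first action has at least one discounted use, and every other action has at most $\delta/(1-\delta)<1$. So the optimal action is unique at every $q\in X$. Continuity and compactness give a uniform margin. $\square$

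**Proof of Lemma 2.**

For nonnegative weights $w$ on $\Theta$, let $W(w)$ be the infimum over strategies of the $w$-weighted sum of expected discounted losses. The function $W$ is nonnegative, monotone, homogeneous of degree one, and superadditive. For a belief $q$, we have $W(q)\le\kappa/(1-\delta)$. With products taken state by state,

$$
\frac1{1-\delta}-Q(q,a)=\ell(q,a)+\delta\big[W(q\varepsilon_a)+W(q(1-\varepsilon_a))\big].
$$

The bracket is at most $W(q)$ by superadditivity, and at least $(1-\kappa)W(q)$ by monotonicity. It therefore varies across actions by at most $\kappa^2/(1-\delta)$. $\square$

**Proof of Proposition 1.**

Let $\gamma$ be a margin and put $r=\gamma/(4M)$. By Lemma 1(i),

$$
\|q-p_t\|\le r\quad\Longrightarrow\quad a_t\text{ is the unique optimal action at }q. \tag{3}
$$

*Part 1: Suppose some $S\subseteq\Theta$ satisfies $p_t(S)\to1$ and $\limsup_t\min_{\theta\in S}p_t(\theta)>0$. Then the response is eventually periodic.*

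Let $q_t$ be $p_t$ conditioned on $S$, and define $\zeta>0$ by $(1+\zeta)^2-1=r/3$. A subsequence of $(q_t)$ converges to a belief with support $S$. We can therefore choose $t<t'$ such that $\|p_s-q_s\|\le r/3$ for all $s\ge t$, and $q_{t'}/q_t\in[(1+\zeta)^{-1},1+\zeta]$ on $S$.

Suppose $a_{t+i}=a_{t'+i}$ for $0\le i<k$. By (2), $\|q_{t+k}-q_{t'+k}\|\le r/3$, so $\|p_{t+k}-p_{t'+k}\|\le r$. Then (3) gives $a_{t+k}=a_{t'+k}$. Part 1 follows by induction on $k$.

In Parts 2–4, suppose for contradiction that the response is not eventually periodic.

*Part 2: Strips and sectors.*

Take a representation (1) in $\mathbb R^2$. States with the same $y_\theta$ have the same failure probabilities, so we merge them. With $\xi_t=u_{a_1}+\dots+u_{a_{t-1}}$,

$$
p_t(\theta)\propto p(\theta)\exp\langle\xi_t,y_\theta\rangle. \tag{4}
$$

Each step of the path $(\xi_t)$ has Euclidean length at most $h=\max_a|u_a|$.

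Suppose the $y_\theta$ lie on a line. The belief then depends on one coordinate of $\xi_t$. If that coordinate has a bounded subsequence, Part 1 applies with $S=\Theta$. Otherwise, since its steps are bounded, it tends to $+\infty$ or to $-\infty$, and Part 1 applies with a singleton $S$.

So the convex hull of the $y_\theta$ is a polygon with $n\ge3$ vertices. Moreover $|\xi_t|\to\infty$, again by Part 1 with $S=\Theta$.

List the vertices in cyclic order as $y_1,\dots,y_n$, with states $\theta_1,\dots,\theta_n$ and indices modulo $n$. Let $\nu_i$ be the outer unit normal of the edge $[y_i,y_{i+1}]$, and let $R_i$ be the ray it spans. The cones

$$
C_i=\{\xi:\langle\xi,y_i-y_\theta\rangle\ge0\text{ for all }\theta\}
$$

cover the plane and have disjoint interiors. The boundary of $C_i$ is $R_{i-1}\cup R_i$. For $D>h$, define the *strip* $T_i$ and the *sector* $U_i$ by

$$
T_i=\{\xi:\operatorname{dist}(\xi,R_i)\le D\},\qquad U_i=C_i\setminus(T_{i-1}\cup T_i).
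$$

If $\xi\in U_i$, the closed disc of radius $D$ around $\xi$ lies in the interior of $C_i$. This has two consequences.

First, $U_i$ meets no strip, and a step with one end in $U_i$ has its other end in $U_i\cup T_{i-1}\cup T_i$.

Second, $\langle\xi,y_i-y_\theta\rangle\ge D|y_i-y_\theta|$ for all $\theta$. By (4), we can fix $D$ so large that $\xi_t\in U_i$ puts $p_t$ within $r$ of the point mass on $\theta_i$. By (3), the student then takes the same action $b_i$ at every visit to $U_i$, and

$$
b_i\text{ minimizes }c_a+\varepsilon_a(\theta_i)\text{ over }a\in A. \tag{5}
$$

The path visits strips infinitely often. Otherwise it would stay in one sector, and the action would eventually be constant.

The points within $D+h$ of two different rays form a bounded set. At late dates, therefore, the path lies in at most one strip and never steps directly from one strip to another. Let $s<s'$ be consecutive late dates at which it lies in a strip. If $s'>s+1$, the intermediate points lie in a single sector $U_i$, and

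$$
\xi_t=\xi_{s+1}+(t-s-1)\,u_{b_i}\qquad(s+1\le t\le s'). \tag{6}
$$

*Part 3: The path changes strips infinitely often.*

Suppose all late visits to strips are to $T_j$. Both ends of each segment (6) lie within $D+h$ of $R_j$. This neighborhood is convex, so it contains all late $\xi_t$. Thus $\xi_t=\lambda_t\nu_j+O(1)$ with $\lambda_t\to\infty$.

Let $S$ be the set of states with $y_\theta\in[y_j,y_{j+1}]$. By (4), $p_t(S)\to1$ and the odds between states in $S$ stay bounded. Part 1 then makes the response eventually periodic, contrary to our assumption.

*Part 4: Infinitely many changes contradict optimality.*

Each late change of strips crosses one sector $U_i$, from $T_{i-1}$ to $T_i$ or in the opposite direction. In the first case, (6) gives

$$
(s'-s-1)\,u_{b_i}=\lambda'\nu_i-\lambda\nu_{i-1}+e,\qquad |e|\le2D+h,
$$

where $\lambda$ and $\lambda'$ are arbitrarily large for late crossings.

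The vector $y_{i-1}-y_i$ is orthogonal to $\nu_{i-1}$ and has a negative inner product with $\nu_i$. The vector $y_{i+1}-y_i$ is orthogonal to $\nu_i$ and has a negative inner product with $\nu_{i-1}$. Hence

$$
\langle u_{b_i},y_{i-1}-y_i\rangle<0<\langle u_{b_i},y_{i+1}-y_i\rangle .
$$

By (1), this says

$$
\varepsilon_{b_i}(\theta_{i-1})<\varepsilon_{b_i}(\theta_i)<\varepsilon_{b_i}(\theta_{i+1}). \tag{7}
$$

A late crossing in the opposite direction gives the reverse inequalities. So no sector is crossed in both directions at late dates. The path therefore never turns back, and it crosses all $n$ sectors in the same direction.

After reversing the numbering if necessary, (7) holds for every $i$. Using (5) and then (7),

$$
\sum_i\big[c_{b_{i-1}}+\varepsilon_{b_{i-1}}(\theta_{i-1})\big]
\le\sum_i\big[c_{b_i}+\varepsilon_{b_i}(\theta_{i-1})\big]
<\sum_i\big[c_{b_i}+\varepsilon_{b_i}(\theta_i)\big].
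$$

The first and last sums are equal. This contradiction proves eventual periodicity.

*Part 5: The algorithm.*

A candidate consists of an initial segment, a nonempty cycle, and a rational $\gamma'>0$. Let $\pi(\theta)$ be the product of the failure probabilities over the cycle. At a given position in the cycle, the belief after $j$ rounds is proportional to $q(\theta)\pi(\theta)^j$ for a known rational $q$. These beliefs converge to a rational limit at a computable rate.

Compute a date after which the candidate's beliefs are within $\gamma'/(2M)$ of their respective limits. Using finite-horizon approximations of $Q$, try to certify two things:

- At each limit belief, the candidate's action beats all others by more than $\gamma'$.
- Up to the computed date, the candidate's action is uniquely optimal.

These are finitely many strict inequalities, so certification terminates if they hold. By Lemma 1(i), a certified candidate is the response. The true response is certified for any $\gamma'<\gamma$. Running the tests for all candidates in parallel therefore finds it. $\square$

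**Counter programs.**

The remaining proofs use the following standard notion. A *program* has finitely many lines, one of them initial, and acts on counters $z_1,z_2\in\mathbb N_0$. Each line is of one of three kinds:

- *Jump:* go to a specified line.
- *Add:* add one to a specified counter and go to a specified line.
- *Test:* if a specified counter is positive, subtract one and go to a specified line; otherwise go to a second specified line.

Programs run forever. Minsky (1967, Chapters 11 and 14) shows that programs with enough counters compute every computable function. He also shows that any such program can be simulated, instruction by instruction, with two counters, the contents $r_1,r_2,r_3,\dots$ being stored as $(2^{r_1}3^{r_2}5^{r_3}\cdots,\,0)$.

Let $f(z)=\sup_tg(z,t)$. Consider a program that computes $g(z,0),g(z,1),\dots$ in turn. After each computation, it passes through a marked jump line until its total number of passes is at least the value just computed. Minsky's simulation yields a two-counter program that, started with counters $(2^z,0)$, visits a marked jump line exactly $f(z)$ times.

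Insert a new jump line into every transfer between lines. Every transfer now connects an original line with an inserted one. Number the lines $1,\dots,k$, with the marked line last.

A jump or add line has one *move*. A test line has two, the *subtracting move* and the *zero move*. Number the moves $1,\dots,N$ in the order of their lines, with the subtracting move before the zero move on each test line. Move $N$ belongs to the marked line, and $k,N\ge2$.

**Proof of Proposition 2.**

*Part 1: Configurations as beliefs.*

Put $\eta=1/(8k^2)$. Assign to line $i$ the number

$$
x_i=\frac12\mp\frac{k+1-i}{4k}\in\Big[\frac14,\frac34\Big],
$$

with the minus sign for original lines and the plus sign for inserted lines. Later lines lie closer to $1/2$, and every move crosses $1/2$.

Represent the configuration with current line $l$ and counters $z_1,z_2$ by the weights

$$
w=\big(x_l,\ 1-x_l,\ \eta2^{-z_1},\ \eta2^{-z_2}\big)
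$$

and the belief $q=w/\|w\|$. Note that $1\le\|w\|\le1+2\eta\le6/5$. Let $p^z$ represent the initial line with counters $(2^z,0)$. These priors differ only in the third state.

If move $a$ leads from line $i$ to line $j$ and changes the counters by $(v_1,v_2)$, define

$$
m_a=\Big(\frac{x_j}{x_i},\ \frac{1-x_j}{1-x_i},\ 2^{-v_1},\ 2^{-v_2}\Big)\in\Big[\frac13,3\Big]^4 .
$$

Let $a^*$ be the move that the program makes in the current configuration. Multiplying $w$ by $m_{a^*}$, state by state, gives exactly the weights of the next configuration.

*Part 2: The correct move is the first to pass a threshold.*

We claim that

$$
q\cdot m_{a^*}\le1+\frac\eta2,\qquad\quad q\cdot m_a\ge1+\frac{5\eta}6\quad\text{for all }a<a^*. \tag{8}
$$

For a move $a$ from line $i$ to line $j$, direct calculation gives

$$
\|w\|\,(q\cdot m_a-1)=\frac{(x_l-x_i)(x_j-x_i)}{x_i(1-x_i)}+\eta\sum_{n=1}^2 2^{-z_n}\big(2^{-v_n}-1\big). \tag{9}
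$$

For $a=a^*$ we have $i=l$, so the first term vanishes. The second term is zero for a jump or a zero move, and negative for an addition. For a subtraction from a positive counter, it is at most $\eta/2$. This proves the first inequality in (8).

For $a<a^*$ there are two cases.

- If $i=l$, then $a$ subtracts from a counter that is zero. The right side of (9) equals $\eta$.
- If $i<l$, then $x_l$ is closer to $1/2$ than $x_i$, and $x_j$ lies on the other side of $1/2$ from $x_i$. So $x_l-x_i$ and $x_j-x_i$ have the same sign, and each is at least $1/(4k)$ in absolute value. The first term in (9) is at least $1/(4k^2)=2\eta$, and the second is at least $-\eta/2$.

In both cases the right side is at least $\eta$. Dividing by $\|w\|\le6/5$ completes the proof of (8).

*Part 3: Costs and failure probabilities.*

Let the actions be the moves, with $H=N$. Put

$$
\tau=1+\frac{2\eta}3,\qquad\lambda=\frac\eta{12},\qquad\kappa=\frac{(1-\delta)\lambda^{N+1}}2,
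$$

and define

$$
\varepsilon_a(\theta)=\kappa\lambda^a m_a(\theta),\qquad c_a=\kappa\tau(\lambda-\lambda^a).
$$

The data are rational. Costs start at zero and increase strictly. Since $\lambda<1/9$, failure probabilities decrease strictly in $a$ in every state. Effort is therefore ordered. Also, $c_a+\varepsilon_a(\theta)\le\kappa\lambda(\tau+3)\le\kappa$.

The current loss is

$$
\ell(q,a)=\kappa\tau\lambda+\kappa\lambda^a\,(q\cdot m_a-\tau).
$$

By (8), the last term is at most $-2\kappa\lambda^{a^*+1}$ for $a=a^*$, and positive for $a<a^*$. For $a>a^*$ it is at least $-\kappa\lambda^{a^*+1}$, because $q\cdot m_a-\tau>-1$. So $a^*$ has the smallest current loss, by at least $\kappa\lambda^{N+1}$. Lemma 2 gives

$$
Q(q,a^*)-Q(q,a)\ \ge\ \kappa\lambda^{N+1}-\frac{\kappa^2}{1-\delta}\ =\ \frac{\kappa\lambda^{N+1}}2\qquad(a\ne a^*).
$$

This margin does not depend on the configuration.

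Since $\varepsilon_{a^*}$ is proportional to $m_{a^*}$, a failure leads to the belief that represents the next configuration. By induction, the response at $p^z$ is the program's sequence of moves. It is strict and contains $H$ exactly $f(z)$ times. $\square$

**Proof of Corollary 1.**

Let $E_z$ be the $z$-th computably enumerable set in a standard numbering, and apply Proposition 2 to $f(z)=|E_z|$. Procrastination is finite exactly when $E_z$ is nonempty. Perseverance is infinite exactly when $E_z$ is infinite. These properties are $\Sigma^0_1$-complete and $\Pi^0_2$-complete, respectively (Soare, 1987).

A computable bound on finite procrastination would decide the first property, by Lemma 1(iii). For any computable $b$, the recursion theorem gives a $z$ with $|E_z|=b(z)+1$. So $b$ does not bound finite perseverance. $\square$

**Proof of Proposition 3.**

*Part 1: The student's objective.*

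Identify a state with the set of actions that work in it, and give the states positive weights proportional to the prior. An action that has succeeded is known to work. Repeating it yields $1-\varepsilon$ per period, which is the most that any action can yield. So only the sequence used until the first success matters.

Each failure multiplies by $\varepsilon$ the weights of the states that contain the action used. Let $S_t$ be the total weight after $t$ failures, and put $K=1+\delta(1-\varepsilon)/(1-\delta)$. The payoff of a sequence is

$$
K\sum_{t\ge1}\delta^{t-1}\frac{S_{t-1}-S_t}{S_0}=K\Big[1-(1-\delta)\frac{\Lambda}{S_0}\Big],\qquad\Lambda=\sum_{t\ge1}\delta^{t-1}S_t. \tag{10}
$$

The student therefore minimizes $\Lambda$.

*Part 2: The construction.*

We use the program fixed above. Introduce the following *registers* $g$, each with a content $y_g$ and a coefficient $\mu_g$.

| Register | Content $y_g$ | Coefficient $\mu_g$ |
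|---|---|---|
| one for each line | $1$ if the line is current, otherwise $0$ | $2/(1-\varepsilon)$ |
| one for each counter | the value of the counter | $1$ |
| one extra register | always $0$ | $(1+\varepsilon)/2$ |

Move $a$ changes $y_g$ by some $v_g(a)\in\{-1,0,1\}$. Say that $a$ *skips* $g$ if $v_g(a)=-1$, or if $g$ is the extra register and $a$ is a zero move.

Let $\mu=\sum_g\mu_g$. Choose $J\ge2$ with $\mu\delta^{J-1}/(1-\delta)\le(1-\varepsilon)^2/4$, and put

$$
\Delta=\frac{1-\varepsilon}J,\qquad\eta_1=\frac{(1-\varepsilon)\Delta}{2NJ},\qquad\gamma_1=\eta_1(1-\varepsilon)^2,\qquad\eta_2=\frac{(1-\delta)\delta^{J-1}\gamma_1}{2\mu}.
$$

The actions are the pairs $(a,j)$ of a move $a$ and a *phase* $j\in\{1,\dots,J\}$. Let $H=(N,1)$. *Block $a$* is the string $(a,1),\dots,(a,J)$. A string is *regular* if it is an initial segment of a concatenation of blocks.

There are three kinds of states.

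- **Phase states.** For each phase $j$, the set of all actions of phase $j$. Its weight is $w_j=1-(j-1)\Delta$.
- **Link states.** For each move $a$ and each $j<J$, the set $\{(a,j)\}\cup\{(b,j+1):b\ne a\}$. Its weight is $\eta_1$.
- **Register states.** For each register $g$, a set of actions of phases $1$ and $J$. It contains $(a,1)$ exactly when $a$ does not skip $g$. It contains $(a,J)$ exactly when $v_g(a)=1$, or when $g$ is the extra register and $a$ is a zero move. Its weight is $\eta_2\mu_g\varepsilon^{y_g}$, evaluated at the initial configuration with counters $(2^z,0)$.

If two of these sets coincide, add their weights. Only one weight depends on $z$.

The state of register $g$ contains exactly $1+v_g(a)$ actions of block $a$. After the blocks of the program's first $m$ moves, its weight is therefore

$$
\eta_2\mu_g\,\varepsilon^{m+y_g}, \tag{11}
$$

where $y_g\ge0$ is the current content. From then on, the total register weight is at most $\eta_2\mu\varepsilon^m$.

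*Part 3: Phase and link states enforce regularity.*

Write $t=mJ+r$ with $1\le r\le J$. Let $G_t$ be the total weight of the phase and link states after $t$ failures. We claim that there is a number $G_t^*$ such that:

(a) $G_t\ge G_t^*$ for every string of length $t$, with equality for regular strings;

(b) $G_t\ge G_t^*+\gamma_1\varepsilon^m$ if the string first becomes irregular at date $t$.

Let $n_{a,j}$ count the uses of $(a,j)$, and put $n_j=\sum_an_{a,j}$. Regular strings have the *cyclic* counts $n_j=m+1$ for $j\le r$ and $n_j=m$ for $j>r$.

The phase weight $\sum_jw_j\varepsilon^{n_j}$ equals $\sum_jw_j$ minus $1-\varepsilon$ times the sum of $t$ distinct terms of the list

$$
w_1>\dots>w_J>\varepsilon w_1>\dots>\varepsilon w_J>\varepsilon^2w_1>\cdots .
$$

The cyclic counts select the first $t$ terms, and no other counts do. The gap between terms $t$ and $t+1$ is $\Delta\varepsilon^m$. Noncyclic counts thus raise the phase weight by at least $(1-\varepsilon)\Delta\varepsilon^m$.

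With $d_{a,j}=n_{a,j}-n_{a,j+1}$, the link weight is

$$
\eta_1\sum_{j<J}\varepsilon^{n_{j+1}}\sum_a\varepsilon^{d_{a,j}},\qquad\text{where }\ \sum_ad_{a,j}=n_j-n_{j+1}.
$$

Every integer $d$ satisfies $\varepsilon^d\ge1-(1-\varepsilon)d$. Equality holds for $d\in\{0,1\}$, and the excess at $d=-1$ is $(1-\varepsilon)^2/\varepsilon$. Regular strings have all $d_{a,j}\in\{0,1\}$. They therefore share one link weight, which is minimal among strings with cyclic counts. This weight is at most $\eta_1NJ\varepsilon^m=(1-\varepsilon)\Delta\varepsilon^m/2$.

Let $G_t^*$ be the common value of $G_t$ on regular strings. With cyclic counts, $G_t\ge G_t^*$. With noncyclic counts,

$$
G_t\ge G_t^*+\tfrac12(1-\varepsilon)\Delta\varepsilon^m\ge G_t^*+\gamma_1\varepsilon^m .
$$

This proves (a), and it proves (b) when the action at date $t$ has the wrong phase.

In the remaining case of (b), we have $r\ge2$, and the action is $(b,r)$ while another block is in progress. Then $d_{b,r-1}=-1$ and $n_r=m+1$. The excess link weight is at least $\eta_1\varepsilon^{m+1}(1-\varepsilon)^2/\varepsilon=\gamma_1\varepsilon^m$, as required.

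*Part 4: Register states select the correct block.*

Suppose the first $m$ blocks follow the program and block $b$ comes next. By (11), the total register weight after each of its first $J-1$ failures is

$$
\eta_2\varepsilon^m\Big[\varepsilon\sum_g\mu_g\varepsilon^{y_g}+(1-\varepsilon)\sigma(b)\Big],\qquad\sigma(b)=\sum_{g\text{ skipped by }b}\mu_g\varepsilon^{y_g}. \tag{12}
$$

Each move skips the register of its own line and that of no other line. If $b$ belongs to the current line, then $\sigma(b)-2\varepsilon/(1-\varepsilon)$ equals

- $0$ for a jump or an addition,
- $\varepsilon^{z_n}$ for a subtraction from counter $n$,
- $(1+\varepsilon)/2$ for a zero move.

If $b$ belongs to another line, this difference is at least $2$. Now $\varepsilon^{z_n}$ equals $1$ when $z_n=0$ and is at most $\varepsilon$ otherwise. So the program's move minimizes $\sigma$, by a margin of at least $(1-\varepsilon)/2$.

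*Part 5: The program's sequence is a strict response.*

Let $\Lambda^*$ be the value of $\Lambda$ for the program's sequence of blocks. Consider another sequence that first differs from it at a date $t$ with $mJ<t\le(m+1)J$.

Suppose this sequence becomes irregular by date $(m+1)J$. Part 3 and the bound after (11) give

$$
\Lambda-\Lambda^*\ge\delta^{t-1}\varepsilon^m\Big[\delta^{J-1}\gamma_1-\frac{\eta_2\mu}{1-\delta}\Big]=\delta^{t-1}\varepsilon^m\,\frac{\delta^{J-1}\gamma_1}2 .
$$

Otherwise $t=mJ+1$ and the sequence completes a wrong block. Its phase and link weight is never below that of the program's sequence, by (a). Use (12) for the first $J-1$ dates of the block, and the bound after (11) for all later dates. This gives

$$
\Lambda-\Lambda^*\ge\delta^{t-1}\varepsilon^m\eta_2\Big[\frac{(1-\varepsilon)^2}2-\frac{\mu\delta^{J-1}}{1-\delta}\Big]\ge\delta^{t-1}\varepsilon^m\,\frac{\eta_2(1-\varepsilon)^2}4 .
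$$

Along the program's sequence, $S_{t-1}\le(J+\eta_1NJ+\eta_2\mu)\,\varepsilon^m$. By (10), the payoff lost by deviating, conditional on the first $t-1$ failures, is

$$
\frac{K(1-\delta)(\Lambda-\Lambda^*)}{\delta^{t-1}S_{t-1}} .
$$

This is bounded below by a positive constant that does not depend on $t$ or on the deviation. The program's sequence is therefore a strict response. It uses $H$ once for each visit to the marked line, so perseverance is $f(z)$.

Finally, every strategy earns zero in a hopeless state, because costs are zero. Adding such a state multiplies all payoffs at a given history by the same positive factor. The optimal actions do not change. $\square$

**Proof of Corollary 2.**

Let $f(z)=1$ if the $z$-th Turing machine halts on empty input, and $f(z)=0$ otherwise. Apply Proposition 3 and give the hopeless state probability $0.99$.

Every finite run of failures has positive probability, so every optimal strategy follows the unique response until the first success. In the hopeless state it follows this response forever. The probability of ever using $H$ is thus at least $0.99$ if the machine halts, and at most $0.01$ if it does not. $\square$

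## References

Andrade, G. P., Frongillo, R. and Piliouras, G. (2023). No-regret learning in games is Turing complete, *Proceedings of the 24th ACM Conference on Economics and Computation*.

Asarin, E., Maler, O. and Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives, *Theoretical Computer Science* **138**(1): 35–65.

Camargo, B. (2007). Good news and bad news in two-armed bandits, *Journal of Economic Theory* **135**(1): 558–566.

Daviaud, L., Jurdziński, M., Lazić, R., Mazowiecki, F., Pérez, G. A. and Worrell, J. (2021). When are emptiness and containment decidable for probabilistic automata?, *Journal of Computer and System Sciences* **119**: 78–96.

Deimen, I. and Wirtz, J. (2020). Control, cost, and confidence: Perseverance and procrastination in the face of failure, Discussion Paper 21/738, University of Bristol.

Esponda, I., Pouzo, D. and Yamamoto, Y. (2021). Asymptotic behavior of Bayesian learners with misspecified models, *Journal of Economic Theory* **195**: 105260.

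Hack, M. (1976). Petri net languages, Technical Report 159, MIT Laboratory for Computer Science.

Keener, R. (1985). Further contributions to the "two-armed bandit" problem, *Annals of Statistics* **13**(1): 418–422.

Klein, N. and Rady, S. (2011). Negatively correlated bandits, *Review of Economic Studies* **78**(2): 693–732.

Madani, O., Hanks, S. and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems, *Artificial Intelligence* **147**(1–2): 5–34.

Matula, D. (1964). A periodic optimal search, *American Mathematical Monthly* **71**(1): 15–21.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*, Prentice-Hall.

Nyarko, Y. (1991). Learning in mis-specified models and the possibility of cycles, *Journal of Economic Theory* **55**(2): 416–427.

Soare, R. I. (1987). *Recursively Enumerable Sets and Degrees*, Springer.

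Wu, N. (2026). Solving problems of unknown difficulty, arXiv:2604.00156.
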